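# Bayesian Inconsistency under Misspecification with the Standard Change-Point Prior: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Grünwald's example of Bayesian inconsistency under misspecification uses a sequence of classifiers built for the purpose. We prove that the failure also occurs for a standard model. The classifiers are all binary step functions on $[0,1]$, with Poisson jumps and one unknown noise level. The design is uniform, possibly with a noise-free atom, and the optimal classifier belongs to the model.

In this setting, Bayes is inconsistent for *every* Gamma prior on the jump rate if and only if, on a set of positive measure, the log-odds of a correct label are less than *half* of the overall log-odds. Both the posterior and the full Bayesian classifier then fail, almost surely, at all large sample sizes. This happens already for $X$ uniform and $P^*(Y=1\mid X=x)=x$.

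Priors with faster than exponential tails restore consistency. Under the same noise condition, we find the best polynomial rate at which the posterior can approach the optimal classifier, over all priors on the jump rate. For the example just given, no polynomial rate is possible. Finally, on Grünwald's own distributions with few hard examples, the Bayesian classifier with a Gamma prior approximates the nearest-neighbour rule.

## 1 Introduction

Grünwald [2006], building on [Grünwald and Langford 2004], showed that Bayesian classification can be inconsistent when the model wrongly takes the noise level to be constant. His classifiers are square waves of doubling frequency, which act on the data like independent coin flips. One may suspect that this choice is responsible for the effect.

We keep his input space and likelihood, and replace the square waves by all step functions under the usual change-point prior. The inconsistency survives, and we identify exactly the noise that forces it for all Gamma priors on the jump rate.

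Section 2 fixes the framework, and Section 3 describes the model, priors and true distributions. The results are stated in Section 4 and proved in Section 5. Section 6 compares them with earlier work.

## 2 General Setting: Classifiers with a Common Noise Level

**Models** Let $\mathcal C$ be a set of classifiers $c:[0,1]\to\{0,1\}$. For $\theta\in(0,1/2)$, put $p_{c,\theta}(y\mid x)=\theta$ if $y\ne c(x)$, and $1-\theta$ otherwise. The data $(X_1,Y_1),\dots,(X_m,Y_m)$ are i.i.d. $P^*$. If $c$ misclassifies $S(c)$ of them, the likelihood is
$$L(c,\theta)=\theta^{S(c)}(1-\theta)^{m-S(c)}.$$
We write $\Pi$ for the prior and $\Pi_m$ for the posterior. The full Bayesian classifier $\hat c_m$ outputs a label of largest posterior predictive probability.

**Risk and Divergence** Logarithms are natural. Let $H$ be the binary entropy, $\mathrm{kl}$ the binary Kullback-Leibler (KL) divergence, and
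$$b(\theta)=\ln\frac{1-\theta}{\theta}.$$
The risk of $c$ is $R(c)=P^*(c(X)\neq Y)$. Suppose that $c_0$ minimizes it over $\mathcal C$, with $\mu=R(c_0)\in(0,1/2)$. The expected log loss of $p_{c,\theta}$ is
$$H(\mu)+\mathrm{kl}(\mu\|\theta)+(R(c)-\mu)\,b(\theta). \tag{1}$$
Thus $\tilde p=p_{c_0,\mu}$ is KL-optimal. Moreover, an excess risk bounded away from zero implies an excess KL divergence bounded away from zero.

**Consistency** Put $B_\varepsilon=\{R(c)>\mu+\varepsilon\text{ or }|\theta-\mu|>\varepsilon\}$. We call Bayes *consistent* if $\Pi_m(B_\varepsilon)\to0$ for all $\varepsilon>0$ and $R(\hat c_m)\to\mu$. All limits of random quantities are almost sure. *Eventually* means with $P^*$-probability 1, for all large $m$.

## 3 Specific Setting: Step Functions with Random Jumps

**The Model** $\mathcal C$ consists of all right-continuous binary step functions with finitely many jumps in $(0,1)$.

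**The Prior** The noise level $\theta$ has a positive continuous density on $(0,1/2)$. Independently, a rate $\Lambda$ is drawn from a distribution $G$ on $(0,\infty)$. Given $\Lambda$, the value $c(0)$ is a fair coin flip, and $c$ changes value at the points of a Poisson process of rate $\Lambda$. Nothing depends on $m$.

Given $\Lambda$, the function $c$ is a Markov process. Its values at distance $D$ agree with probability $(1+e^{-2\Lambda D})/2$.

We use two tail conditions:

* **(H)** For some $a<\infty$, $G([t,2t])\ge e^{-at}$ for all large $t$.
* **(L$_a$)** $G([t,\infty))\le e^{-at}$ for all large $t$.

A Gamma distribution satisfies (H), and it satisfies (L$_a$) for every $a$ below its rate parameter. It gives a negative binomial number of jumps at uniform positions. Log-normal and half-Cauchy distributions also satisfy (H).

**The True Distribution** Fix $c_0\in\mathcal C$, $\gamma\in(0,1]$, and a measurable noise function $\eta$ with $0\le\eta<1/2$ almost everywhere and $\int\eta>0$.

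* With probability $\gamma$ an example is *hard*: $X$ is uniform on $[0,1)$, and $Y\ne c_0(X)$ with probability $\eta(X)$.
* Otherwise it is *easy*: $(X,Y)=(1,c_0(1))$. We set $\eta(1)=0$.

Constant $\eta$ on $[0,1)$ gives the distributions of [Grünwald 2006]. Taking $\gamma=1$ gives an ordinary uniform design. In all cases $c_0$ is optimal among all classifiers, and $\mu=\gamma\int\eta$.

Write $d(c)=P^*(c(X)\ne c_0(X))$. For every measurable $c$,
$$R(c)-\mu=E\big[(1-2\eta(X))\,\mathbf 1\{c(X)\ne c_0(X)\}\big]. \tag{2}$$
Hence, along any sequence of classifiers, $R(c)\to\mu$ if and only if $d(c)\to0$.

**The Noise Exponent** Let $\eta^*=\operatorname{ess\,sup}\eta$ and
$$s^*=b(\eta^*)/b(\mu)\in[0,1].$$
The model is well specified exactly when $s^*=1$. The critical value turns out to be $1/2$, and
$$s^*<\tfrac12\iff \eta^*>\frac{\sqrt\mu}{\sqrt\mu+\sqrt{1-\mu}}.$$
For an average noise level of 10%, this asks for a region, however small, where the noise exceeds 25%.

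## 4 Results

**Inconsistency** The following theorems concern the priors and distributions of Section 3.

**Theorem 1.** *Suppose that $s^*<1/2$ and that $G$ satisfies* (H). *There is an $\varepsilon>0$ such that the following hold eventually.*

*(a) The posterior mass of the classifiers that have risk at most $\mu+\varepsilon$, or at most $\varepsilon m$ jumps, is at most $e^{-\varepsilon m}$.*

*(b) If $\gamma=1$, or if $G$ satisfies* (L$_a$) *for some $a>0$, then $R(\hat c_m)\ge\mu+\varepsilon$.*

By (1), part (a) also gives inconsistency in KL divergence. The next theorem shows that neither the constant $1/2$ nor the exponential order of the tail can be improved.

**Theorem 2.** *(a) If $G$ satisfies* (L$_a$) *for every $a$, then Bayes is consistent.*

*(b) If $s^*\ge1/2$, there is a finite $a_0$, depending only on $P^*$, such that Bayes is consistent whenever $G$ satisfies* (L$_a$) *for some $a>a_0$.*

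**Corollary.** *Bayes is inconsistent for every Gamma prior $G$ if and only if $s^*<1/2$.*

**Rates** When $s^*<1/2$, light tails are only a partial repair.

**Theorem 3.** *Let $\varepsilon>0$.*

*(a) If $s^*<1/2$, then for every $G$ we have $\Pi_m\big(d(c)\le m^{-2s^*-\varepsilon}\big)\to0$.*

*(b) If $G$ has bounded support, then $\Pi_m\big(d(c)\ge m^{-\min(1,2s^*)+\varepsilon}\big)\to0$.*

So for $s^*<1/2$, the best exponent over all $G$ is exactly $2s^*$.

As an example, let $X$ be uniform and $P^*(Y=1\mid X=x)=x$. Then $c_0$ has a single jump and $s^*=0$. The posterior and $\hat c_m$ are inconsistent for every $G$ satisfying (H). By (2), $R(c)-\mu\ge d(c)^2/2$ here. Hence, for any $G$ at all, the excess risk of a posterior draw cannot decrease at a polynomial rate.

**Size of the Effect** The $\varepsilon$ of Theorem 1 may be very small. On Grünwald's distributions we can describe the Bayesian classifier more closely.

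**Theorem 4.** *Let $\eta\in(0,1/2)$ be constant on $[0,1)$. Let $G$ satisfy* (H), *and* (L$_a$) *for some $a>0$. For every $\varepsilon>0$ there is a $\gamma_0>0$ such that the following holds for each $\gamma\le\gamma_0$. Eventually, $\hat c_m$ agrees with the one-nearest-neighbour rule outside a set of Lebesgue measure $\varepsilon$, and*
$$R(\hat c_m)\ge(2-2\eta-\varepsilon)\,\mu .$$

Here $(2-2\eta)\mu$ is the limiting nearest-neighbour risk of Cover and Hart [1967].

**The Source of the Threshold** The following informal picture guides the proofs. A jump rate $\Lambda=\lambda m$ costs of order $\lambda m$ nats. It allows the classifier to be flipped on a short interval, at a prior weight of about $\lambda^2$.

A flip pays off if the wrong labels in the interval outnumber the right ones by $2\ln(1/\lambda)/b(\mu)$. The noisiest region contains about $\lambda^{2s^*}m$ such intervals. For small $\lambda$, this gain beats every multiple of $\lambda m$ precisely when $2s^*<1$.

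## 5 Proofs

For a set $A$ of parameters $(c,\theta,\Lambda)$, let $M(A)=\int_A L\,d\Pi$. Let $M$ be the full integral, so that $\Pi_m(A)=M(A)/M$. We also use the following notation:

* $Z(\theta,\Lambda)$ is the prior mean of $L(c,\theta)$ given $\Lambda$.
* $\hat L=\sup_\theta L(c_0,\theta)=e^{-mH(\mu)+o(m)}$.
* $\Delta(c)$ is the number of $i\le m$ with $c(X_i)\ne c_0(X_i)$.
* $k_0$ is the number of jumps of $c_0$.

Constants $C$ do not depend on $m$ and may change from line to line. The Vapnik–Chervonenkis (VC) and McDiarmid inequalities can be found in [Devroye, Györfi, and Lugosi 1996].

We twice tile $[0,1)$, up to a remainder, by *windows* of equal length tending to 0. A window consists of a *core* between two *buffers* of length $1/m$. The core takes up a fraction of the window that is bounded away from 0. We need two facts about such tilings.

**(W1)** If $\eta_1<\eta^*$, then for large $m$ the average of $\eta$ over the core exceeds $\eta_1$ in at least a fraction $\frac12\mathrm{Leb}\{\eta>\eta_1\}$ of the windows. To see this, take the function equal on each window to the average of $\eta$ over its core. It converges to $\eta$ in $L^1$, by approximation of $\eta$ with continuous functions.

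**(W2)** Call a window *good* according to some rule that depends only on the examples in it. Suppose that, for a sample of Poisson($m$) size, the expected number of good windows is $w_m\ge m^\kappa$, with $\kappa>0$. Then eventually the actual sample has at least $w_m/2$ good windows. Indeed, for the Poisson sample the windows are independent, so the failure probability is at most $e^{-w_m/8}$. Conditioning on size $m$ multiplies this by at most $e\sqrt m$, and Borel–Cantelli applies.

### 5.1 Three bounds on the marginal likelihood

**Lemma 1.** *(a) Eventually $M\ge m^{-C}\hat L$.*

*(b) Let $s^*<s<1/2$. There is a $\lambda_0>0$ such that, for every deterministic sequence $\lambda=\lambda_m\le\lambda_0$ with $\inf_m m\lambda_m>0$, eventually*
$$M\ge m^{-C}\,\hat L\;G([\lambda m,2\lambda m])\,\exp(m\lambda^{2s}).$$

*Proof.* Let $J=[\theta_-,\theta_+]\subset(0,1/2)$ have $\mu$ in its interior. Eventually $L(c_0,\theta)\ge\hat L/2$ for all $\theta$ within $1/m$ of $S(c_0)/m$. So the prior integral of $L(c_0,\theta)$ over $J$ is at least $\hat L/(Cm)$.

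To each jump $z$ of $c_0$ attach the *slot* $[z,z+m^{-3}]$. By Borel–Cantelli, eventually no slot contains a design point. Consider the classifiers with $c(0)=c_0(0)$, one jump in each slot, and no other jump. They agree with $c_0$ on the sample. Given $\Lambda$, their prior probability is $\frac12e^{-\Lambda}(\Lambda m^{-3})^{k_0}$. Integrating over a fixed interval $[t,2t]$ of positive $G$-mass proves (a).

For (b), fix $s'\in(s^*,s)$. Choose $\eta_1\in(0,\eta^*)$, $\delta>0$ and $J$ so that
$$(1+2\delta)\,b(\eta_1)<s'\beta,\qquad\text{where }\beta=b(\theta_+).$$
Put
$$u=\frac{2\ln(1/\lambda)}{\beta},\qquad \nu=\frac{(1+\delta)u}{1-2\eta_1},$$
and use cores of length $\nu/(\gamma m)$. Call a window good if it meets no slot, its buffers contain no design point, and on its core the mistakes of $c_0$ outnumber its correct predictions by at least $u$.

Take a Poisson sample and a core on which $\eta$ has average $\bar\eta\ge\eta_1$. The numbers of correct and wrong predictions are independent Poisson variables with means $\nu(1-\bar\eta)$ and $\nu\bar\eta$. Let $V$ be the first minus the second. Since $P(V\le-u)$ increases with $\bar\eta$, we may assume $\bar\eta=\eta_1$.

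Then $V$ has mean $(1+\delta)u$ and variance $\nu$. Exchanging the two counts gives
$$P(V=-j)=e^{-jb(\eta_1)}P(V=j).$$
For small $\lambda_0$, Chebyshev's inequality gives $P(u\le V\le(1+2\delta)u)\ge1/2$. So, unless it meets a slot, the window is good with probability at least
$$\tfrac12e^{-2}\,\lambda^{2(1+2\delta)b(\eta_1)/\beta}.$$
By (W1), there are at least $m/(C\ln(1/\lambda))$ such windows. For small $\lambda_0$, the expected number of good windows is therefore at least $2m\lambda^{2s'}$. This is at least a constant times $m^{1-2s'}$. By (W2), eventually there are $W\ge m\lambda^{2s'}$ good windows.

For any subset of the good windows, add one jump in each of their buffers to the classifiers used in (a). On the sample, this flips the predictions in the chosen cores and changes nothing else. Let $\theta\in J$ and $\Lambda\in[\lambda m,2\lambda m]$. Each chosen window multiplies the prior probability by $(\Lambda/m)^2\ge\lambda^2$, and the likelihood by at least $e^{\beta u}=\lambda^{-2}$. Different subsets give disjoint sets of classifiers, so
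$$Z(\theta,\Lambda)\ge L(c_0,\theta)\cdot\tfrac12e^{-2\lambda m}(\lambda m^{-2})^{k_0}\,2^{W}.$$
For small $\lambda_0$ we have $W\ln2-2\lambda m\ge m\lambda^{2s}$. Integrate over $\theta$ and $\Lambda$. ∎

Classifiers close to $c_0$ cannot account for this gain.

**Lemma 2.** *For deterministic sequences $d_m,u_m\ge0$, eventually*
$$M\big(d(c)\le d_m\big)\le m^2\hat L\,e^{Cmd_m},\qquad M\big(\Delta(c)\le u_m,\ d(c)\ge d_m\big)\le m^2\hat L\,e^{Cu_m-md_m/2},$$
*where $C$ depends only on $\mu$.*

*Proof.* Let $\phi(x)=H(\min(x,1/2))$ and $\hat\mu=S(c_0)/m$. Then $L(c,\theta)\le e^{-m\phi(S(c)/m)}$. The function $\phi$ is concave and nondecreasing, with $\phi(0)=0$. Hence
$$\phi(x)\ge\phi(\hat\mu)-(\hat\mu-x)_+\,\phi(\hat\mu)/\hat\mu .$$
We have $S(c)\ge S(c_0)-\Delta(c)$, and eventually $\phi(\hat\mu)/\hat\mu\le1/\mu$. So eventually $L(c,\theta)\le\hat L\,e^{\Delta(c)/\mu}$ for all $(c,\theta)$.

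For fixed $c$, the variable $\Delta(c)$ is binomial with mean $md(c)$. Therefore
$$Ee^{\Delta(c)/\mu}\le e^{(e^{1/\mu}-1)md(c)},\qquad P(\Delta(c)\le u_m)\le e^{u_m-md(c)/2}.$$
Integrate over the prior, and apply Markov's inequality with failure probability $m^{-2}$. ∎

Neither can classifiers with few jumps.

**Lemma 3.** *For each $\varepsilon>0$ there is a $\lambda_\varepsilon>0$, depending only on $\varepsilon$ and $P^*$, with the following property. Let $F$ be the set where $\Lambda\le\lambda_\varepsilon m$ or $c$ has at most $\lambda_\varepsilon m$ jumps. Then eventually $M(F)\le e^{-m(H(\mu)-\varepsilon)}$, and $\Pi_m(F\cap B_\varepsilon)\to0$.*

*Proof.* Fix a small $r\in(0,\mu)$. Classifiers with at most $\delta m$ jumps label $m$ points in at most $2e^{mH(\delta)}$ ways. By the VC inequality, the probability that one of them has $|S(c)/m-R(c)|>r$ is at most $16e^{mH(\delta)-mr^2/32}$. Choose $\delta\in(0,1/2)$ so that this is summable. Eventually all these classifiers satisfy
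$$-\tfrac1m\ln L(c,\theta)\ge H(\mu-r)+\mathrm{kl}(\mu-r\|\theta)+(R(c)-\mu)\,b(\theta).$$
On $B_\varepsilon$, the sum of the last two terms is bounded below by a positive constant, uniformly in small $r$. For small $r$, the right side thus exceeds $H(\mu)-\varepsilon/2$ everywhere. On $B_\varepsilon$ it exceeds $H(\mu)+\kappa$ for some $\kappa>0$.

Given $\Lambda\le\lambda_\varepsilon m$, the prior probability of more than $\delta m$ jumps is at most $(e\lambda_\varepsilon/\delta)^{\delta m}$. Choose $\lambda_\varepsilon<\delta$ to make this at most $e^{-m}$. Both claims now follow from $L\le1$, $H(\mu)<1$ and Lemma 1(a). ∎

### 5.2 Proof of Theorem 1

(a) Fix $s\in(s^*,1/2)$. Choose a constant $\lambda\le\lambda_0$ with $\lambda^{2s}>a\lambda$, where $a$ is the constant in (H). Lemma 1(b) gives a $\kappa>0$ such that eventually
$$M\ge e^{-m(H(\mu)-\kappa)}. \tag{3}$$
By Lemma 2, the set $\{d(c)\le d\}$ has exponentially small posterior mass for a small constant $d>0$. By (2), it contains $\{R(c)\le\mu+\varepsilon\}$ for small $\varepsilon$. Lemma 3 with accuracy $\kappa/2$ gives the claim about jumps.

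(b) We first find constants $\theta_1<1/2$ and $0<\lambda_1<K$ such that
$$\Pi_m\big(\theta\le\theta_1,\ \lambda_1m\le\Lambda\le Km\big)\to1. \tag{4}$$
Since $L\le(1-\theta)^m$, (3) allows $\theta_1=1-e^{-H(\mu)}$. Lemma 3 and (3) supply $\lambda_1$. Under (L$_a$), any large $K$ with $aK\ge1$ will do.

Suppose instead that $\gamma=1$. Let $D_2,\dots,D_m$ be the spacings between successive design points. The likelihoods of the $2^m$ possible vectors $(c(X_i))_{i\le m}$ sum to 1. So $Z$ is at most the largest prior probability of such a vector:
$$Z(\theta,\Lambda)\le\prod_{i=2}^m\frac{1+e^{-2\Lambda D_i}}2 .$$
The number of spacings below $\zeta/m$ has mean at most $\zeta m$. By McDiarmid's inequality it is eventually at most $2\zeta m$. Take $\zeta$ small and then $K$ large. Since $H(\mu)<\ln 2$, we get $Z\le e^{-mH(\mu)}$ for all $\Lambda>Km$. With (3), this proves (4).

Next we find many short intervals on which $\hat c_m$ is wrong. Put $p=(1-e^{-2\lambda_1})/2$. Choose $\delta>0$ small and an integer $\ell$ large, so that
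$$\frac{e^{-\ell b(\theta_1)}+K\delta}{p^2e^{-K\delta}}\le\frac14. \tag{5}$$
Use cores of length $\delta/m$. Call a window good if $c_0$ is constant on it, its buffers are empty, and its core contains exactly $\ell$ examples, all misclassified by $c_0$. For a Poisson sample, the last two conditions have probability at least $e^{-2-\delta}(\gamma\delta\eta_1)^\ell/\ell!$ whenever the core average of $\eta$ exceeds $\eta_1$. By (W1) and (W2), eventually there are at least $\omega m$ good windows, for some $\omega>0$.

Fix a good window and a pair $(\theta,\Lambda)$ as in (4). Condition on $c$ outside the window. The posterior for $c$ inside is then proportional to the Markov prior, started from the left boundary value and restricted to the right boundary value, times the likelihood of the $\ell$ examples. Divide this likelihood by $(1-\theta)^\ell$. There are three kinds of path:

* Paths equal to $1-c_0$ throughout the core have total weight at least $p^2e^{-K\delta}$, because each transition across a buffer has probability at least $p$.
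* Paths equal to $c_0$ throughout the core have total weight at most $e^{-\ell b(\theta_1)}$.
* Paths with a jump in the core have total weight at most $K\delta$.

By (5), the first kind has conditional posterior probability at least $3/4$. For $x$ in the core, the predictive probability of the label $1-c_0(x)$ therefore exceeds $1/2$ by
$$E_{\Pi_m}\Big[(1-2\theta)\big(\mathbf 1\{c(x)\ne c_0(x)\}-\tfrac12\big)\Big]\ge\frac{1-2\theta_1}{4}-o(1),$$
uniformly over good windows. So eventually $\hat c_m\ne c_0$ on every good core, and $d(\hat c_m)\ge\gamma\delta\omega$. Now use (2). ∎

### 5.3 Proofs of Theorems 2 and 3

We need an upper bound that matches Lemma 1. Sort the examples so that $X_1\le\dots\le X_m$. For $2\le i\le m$ with $c_0(X_i)=c_0(X_{i-1})$, put $t_i=\Lambda(X_i-X_{i-1})$. For all other $i\in\{1,\dots,m+1\}$, put $t_i=1$. By concavity, for $0<s\le1/2$,
$$\sum_i t_i^{2s}\le k_0+2+\Lambda^{2s}m^{1-2s}. \tag{6}$$

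The indices at which $c$ differs from $c_0$ form a family of maximal runs $[i,j)=\{i,\dots,j-1\}$. An endpoint with $t_i=\Lambda(X_i-X_{i-1})$ requires a jump of $c$ in the corresponding gap, and distinct endpoints have disjoint gaps. So, given $\Lambda$, a family has prior probability at most $\prod t_it_j$.

For positive weights $r_1,\dots,r_m$, define
$$T=\sum_{\text{families}}\ \prod_{[i,j)}t_i\,t_j\,r_i\cdots r_{j-1}.$$
This is nondecreasing in $\Lambda$. Write $T(\theta,\Lambda)$ for the case where $r_i=e^{b(\theta)}$ if $Y_i\neq c_0(X_i)$, and $r_i=e^{-b(\theta)}$ otherwise. Then
$$Z(\theta,\Lambda)\le L(c_0,\theta)\,T(\theta,\Lambda). \tag{7}$$

**Lemma 4.** *Let $0<s\le1/2$, and let $E_X$ denote expectation given the design points.*

*(a) If the $r_i$ are conditionally independent with $E_X r_i^s\le\rho<1$, then $E_XT^s\le\exp\big(\frac{\rho}{1-\rho}\sum_i t_i^{2s}\big)$.*

*(b) If $s\,b(\theta)\le b(\eta^*)$, then $E_X\ln T(\theta,\Lambda)\le C\sum_i t_i^{2s}$. The constant is uniform over $s\in[1/4,1/2]$ and $\theta$ in a compact subset of $(0,1/2)$.*

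*Proof.* (a) The map $x\mapsto x^s$ is subadditive, and the runs in a family are disjoint. Hence
$$E_XT^s\le\prod_{i<j}\big(1+t_i^st_j^s\rho^{j-i}\big).$$
Now use $1+x\le e^x$ and $2t_i^st_j^s\le t_i^{2s}+t_j^{2s}$.

(b) The hypothesis implies $\eta^*<1/2$. Put $\beta=b(\theta)$. We have
$$\ln T\le\sum_{i<j}\ln(1+t_it_jr_i\cdots r_{j-1}).$$
Let $W_n$ be a $\pm1$ random walk that steps up with probability $\eta^*$. Given the design, $r_i\cdots r_{j-1}$ is stochastically smaller than $e^{\beta W_{j-i}}$. Since $t_it_j\le\max(t_i^2,t_j^2)$,
$$E_X\ln T\le2\sum_i\sum_{n\ge1}E\ln\big(1+t_i^2e^{\beta W_n}\big).$$
The expected number of visits of the walk to $k\in\mathbb Z$ is
$$\frac{\min(1,e^{-kb(\eta^*)})}{1-2\eta^*}\le\frac{e^{-s\beta k}}{1-2\eta^*}.$$
So, for $t_i>0$, the inner sum is at most
$$\frac{t_i^{2s}}{1-2\eta^*}\sum_{k\in\mathbb Z}f(t_i^2e^{\beta k}),\qquad f(z)=z^{-s}\ln(1+z).$$
We have $f(z)\le z^{1/2}$ for $z\le1$, and $f(z)\le(2/s)z^{-s/2}$ for $z\ge1$. The sum over $k$ is thus bounded by two geometric series, independently of $t_i$. ∎

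*Proof of Theorem 2.* It suffices to show that
$$\Pi_m(\Lambda>\lambda m)\to0\quad\text{for every }\lambda>0. \tag{8}$$
Indeed, Lemma 3 then gives $\Pi_m(B_\varepsilon)\to0$ for all $\varepsilon$. By (2), the predictive distribution converges to $\tilde p$ in $L^1(P^*)$. Since $|\tilde p-1/2|=1/2-\mu>0$, it follows that $d(\hat c_m)\to0$.

(a) By Lemma 1(a), $\Pi_m(\Lambda>\lambda m)\le e^{-m(a\lambda-H(\mu)+o(1))}$. Take $a=1/\lambda$.

(b) Put $s(\theta)=\min(1/2,\,b(\eta^*)/b(\theta))$, so that $s(\mu)=1/2$. On a small compact interval $J$ around $\mu$ we have $s(\theta)\ge1/4$ and $2s(\theta)\ge1-C_1|\theta-\mu|$.

Fix $\theta\in J$ and $\lambda\in(0,1)$. Changing one label changes $\ln T(\theta,\lambda m)$ by at most $2b(\theta)$. McDiarmid's inequality, Lemma 4(b), (6) and Pinsker's inequality give
$$\limsup_m\tfrac1m\ln\big[L(c_0,\theta)\,T(\theta,\lambda m)\big]\le-H(\mu)-2(\theta-\mu)^2+C_2\lambda^{2s(\theta)}. \tag{9}$$
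If $|\theta-\mu|\le1/\ln(1/\lambda)$, then $\lambda^{2s(\theta)}\le e^{C_1}\lambda$. Otherwise $C_2\lambda^{2s(\theta)}\le C_2\sqrt\lambda\le2(\theta-\mu)^2$, provided that $\lambda\le\lambda_1$ for a small constant $\lambda_1$. In both cases the right side of (9) is at most $-H(\mu)+C_3\lambda$.

The functions of $\theta$ on the left side of (9) are Lipschitz on $J$, uniformly in $m$. So this last bound holds uniformly on $J$. By (7), (L$_a$) and Lemma 1(a), for each $\lambda\le\lambda_1$,
$$\Pi_m\big(\theta\in J,\ \lambda m/2\le\Lambda\le\lambda m\big)\le e^{-m(a\lambda/2-C_3\lambda+o(1))}. \tag{10}$$

Decrease $\lambda_1$ so that Lemma 3 gives $\Pi_m(\theta\notin J,\ \Lambda\le\lambda_1m)\to0$. Set $a_0=\max(2C_3,1/\lambda_1)$. For $a>a_0$, the range $\Lambda>\lambda_1m$ is excluded as in (a). Finitely many applications of (10) then give (8). ∎

*Proof of Theorem 3.* (a) Choose $s\in(s^*,1/2)$ with $2s<2s^*+\varepsilon$, and $t>0$ with $G([t,2t])>0$. Lemma 1(b) with $\lambda=t/m$ gives, eventually,
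$$M\ge m^{-C}\hat L\exp(t^{2s}m^{1-2s}).$$
Compare this with the first bound of Lemma 2 for $d_m=m^{-2s^*-\varepsilon}$.

(b) The claim is trivial if $s^*=0$. Otherwise choose $0<s<\min(1/2,s^*)$ with $2s>\min(1,2s^*)-\varepsilon$. We have $\eta^*e^z+(1-\eta^*)e^{-z}<1$ for $0<z<b(\eta^*)$. So there is a $\tau>0$ with
$$\rho:=e^{2s\tau}\big(\eta^*e^{sb(\mu)}+(1-\eta^*)e^{-sb(\mu)}\big)<1 .$$
Let $J=\{\theta:|b(\theta)-b(\mu)|\le\tau\}$. Form $T$ with $\Lambda$ equal to the top of the support of $G$. Use the weights $r_i=e^{b(\mu)+2\tau}$ at mistakes of $c_0$, and $r_i=e^{-b(\mu)+2\tau}$ elsewhere. As in (7),
$$\int_{\theta\in J}L(c,\theta)\,e^{\tau\Delta(c)}\,d\Pi\le\hat L\,T .$$
By Lemma 4(a), (6) and Markov's inequality, eventually $\ln T\le Cm^{1-2s}$. By Lemma 1(a), it follows that $\Pi_m(\theta\in J,\ \Delta(c)>C'm^{1-2s})\to0$ for a large constant $C'$.

Theorem 2(a) gives $\Pi_m(\theta\notin J)\to0$. Finish with the second bound of Lemma 2, taking $u_m=C'm^{1-2s}$ and $d_m=m^{-\min(1,2s^*)+\varepsilon}$. ∎

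### 5.4 Proof of Theorem 4

Let $\gamma\le1/4$ and $n=\gamma m$. The number of hard examples is $(1+o(1))n$. Given that number, the spacings that they cut out of $[0,1]$ are distributed as $D_i=E_i/\sum_jE_j$, with $E_i$ independent standard exponentials. The laws of large numbers for the $E_i$ used below have exponentially small failure probabilities, so they hold eventually.

*Step 1: locating $\theta$ and $\Lambda$.* Given $\Lambda\ge n$, the prior probability that $c$ fits all labels is at least $\frac12\prod_i\frac12(1-e^{-2nD_i})$. When $\sum_jE_j\le2n$ we have $2nD_i\ge E_i$. The variables $-\ln(1-e^{-E_i})$ are again standard exponentials. So eventually this prior probability is at least $(2e)^{-2n}$.

For $\theta\le\gamma$, such a classifier has likelihood at least $e^{-2n}$. With $a'$ the constant in (H), eventually $M\ge e^{-(a'+6)n}$.

Put $B=a'+7$. A set of parameters has vanishing posterior mass if its prior mass, or the likelihood on it, is at most $e^{-Bn}$. Hence the following hold with posterior probability tending to 1.

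1. $\Lambda\le Kn$ with $K=B/a$, by (L$_a$).
2. $\theta\le B\gamma$, because $L\le e^{-\theta m}$.
3. $S(c)\le\eta n/4$ if $\gamma$ is small, because then $L\le(B\gamma)^{S(c)}$.
4. $\Lambda\ge rn$ for a constant $r>0$.

For the last item, note that eventually at least $\eta n$ adjacent pairs of hard examples have different labels, since $2\eta(1-\eta)>\eta$. By item 3, $c$ then has at least $\eta n/2$ jumps. Given $\Lambda\le rn$, this has prior probability at most $(2er/\eta)^{\eta n/2}$, which is below $e^{-Bn}$ for small $r$. The constants $B,K,r$ do not depend on $\gamma$.

*Step 2: the prediction at a typical point.* Call $x$ *regular* if it has at least two hard design points on each side, and:

* the gap containing $x$ and the two adjacent gaps have length at least $\delta/n$;
* the gap containing $x$ has length at most $1/(\delta n)$;
* the distances $d_L,d_R$ from $x$ to its two neighbours differ by at least $\delta/n$.

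The irregular points have limiting measure at most
$$\delta+E\big[E_2;\ \min(E_1,E_2,E_3)\le\delta\text{ or }E_2\ge1/\delta\big].$$
Given $\varepsilon'>0$, fix $\delta$ so that this is below $\varepsilon'$. This choice does not depend on $\gamma$.

Let $x$ be regular, let $(\theta,\Lambda)$ be as in Step 1, and put $p=(1-e^{-2r\delta})/2$. Take one neighbour of $x$ and condition on $c$ at the two design points adjacent to it. The posterior odds that $c$ misclassifies this neighbour are at most $2\theta/p^2$. So $c$ fits both neighbours except with probability $4B\gamma/p^2$.

Write $\sigma=2c-1$. Given $c$ at all design points, $\sigma(x)$ follows the prior conditioned on the neighbouring values $\sigma_L,\sigma_R$. Its mean is
$$\frac{\sigma_Lu+\sigma_Rv}{1+\sigma_L\sigma_Ruv},\qquad u=e^{-2\Lambda d_L},\quad v=e^{-2\Lambda d_R}.$$
This has the sign of $\sigma$ at the nearer neighbour. Its absolute value is at least $|u-v|/2\ge pe^{-2K/\delta}$.

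Choose $\gamma_0$ small enough for item 3, and so that $B\gamma_0\le1/4$ and $16B\gamma_0/p^2\le pe^{-2K/\delta}$. Given $(\theta,\Lambda)$, the posterior mean of $(1-2\theta)\sigma(x)$ then favours the nearest label by at least $pe^{-2K/\delta}/4$. The decision $\hat c_m(x)$ is determined by the sign of $E_{\Pi_m}[(1-2\theta)\sigma(x)]$. By Step 1, eventually it equals the nearest label at every regular $x$.

*Step 3: the risk.* The largest spacing is eventually $O(\ln m/m)$. By Hoeffding's inequality, the set on which the nearest-neighbour rule differs from $c_0$ has measure tending to $\eta$. By (2), eventually
$$R(\hat c_m)\ge\mu+\gamma(1-2\eta)(\eta-2\varepsilon').$$
Since $\mu=\gamma\eta$, taking $\varepsilon'=\varepsilon\eta/2$ completes the proof. ∎

## 6 Relevance and Related Work

**Theoretical Interest** The closest results are those of Grünwald and Langford [2004] and Grünwald [2006]. The framework, and the idea that heteroskedastic noise lets a mixture of poor classifiers outscore the best one, are theirs.

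Zhu and Srebro [2025] and Zhu, Ohannessian, and Srebro [2026] found the exact worst-case limiting risks of two-part MDL and of an empirical Bayes rule. The latter also gave lower bounds for the Bayesian posterior. Their lower bounds use a prior and a source constructed together, and so do not decide whether a given standard prior fails. Manoj and Srebro [2023] and Harel et al. [2024] treat specific priors, but their learners must fit the data exactly. Here the prior is fixed in advance, the noise level is learned, and the failure follows from an explicit condition on $P^*$.

Coram and Lalley [2006] proved consistency, at every regression function other than the constant $1/2$, for step-function priors in which each step has its own success probability. Like them, we compare exponential growth rates of the marginal likelihood when the number of jumps is proportional to $m$. Theorem 1 shows that tying the steps to a common noise level can reverse their conclusion.

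Misspecification is the cause. When $s^*=1$, our prior charges every KL neighbourhood of the truth, whatever $G$ is. The cumulative KL risk of prediction is then $o(m)$ [Barron 1998], which rules out the conclusion of Theorem 1(b).

Given $(\theta,\Lambda)$, our posterior is an Ising chain in a random field. The exponent $2s^*$ corresponds to the one that Derrida and Hilhorst [1983] predicted for the free energy of that chain. Genovese, Giacomin, and Greenblatt [2017] proved their prediction for a class of i.i.d. fields. We do not use their theorems, but the exponent is not our discovery. Our contribution is to show that it governs Bayesian consistency, with arbitrary noise functions and learned hyperparameters. Fractional moments, used in Lemma 4(a), are a familiar tool in consistency proofs; see [Walker 2004].

**Practical Relevance** Binary step functions are a classical test case for model selection [Kearns et al. 1997]. Given $(\theta,\Lambda)$, our posterior can be computed by the forward–backward recursion. For linear regression, Grünwald and van Ommen [2017] demonstrated a comparable failure of standard priors by experiment.

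For fixed $c_0$ and $\gamma$, the noise functions with $s^*<1/2$ form an open dense set in $L^1$. The set is open because $\mu$ is continuous and $\eta^*$ is lower semicontinuous. It is dense because it suffices to raise the noise on one short interval. In particular, the misspecification can be arbitrarily small in KL divergence.

**Limitations** Unlike Grünwald's model, ours is uncountable. We have not proved an upper bound on $R(\hat c_m)$ that matches Theorem 4 across all $P^*$.

Nor have we determined the best $a_0$ in Theorem 2(b), though some tail condition is needed there. Take constant $\eta=1/5$ and $\gamma=1/3$, so that $s^*=\ln4/\ln14>1/2$, and let $G$ be half-Cauchy. Eventually all distinct design points are at least $m^{-4}$ apart. Restricting to $\Lambda\ge m^5$, to classifiers that fit all labels, and to arbitrarily small $\theta$ gives $M\ge e^{-m(\gamma\ln2+o(1))}$. Since $\gamma\ln2<0.232$ and $H(\mu)>0.244$, Lemma 2 shows that the posterior is inconsistent.
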